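# CONVERGENCE THEOREMS WITH CONSTANT STEP SIZE FOR AN INVERSE-STRONGLY ACCRETIVE MAPPING IN $L^p$, $12/7<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the forward-backward iteration with a constant step size for one inverse-strongly accretive mapping and one $m$-accretive operator, in spaces where the forward step need not be nonexpansive. These spaces include $L^p$ and its closed subspaces for $12/7<p<2$. Assume that a solution exists and that the step is sufficiently small. We prove that the iteration is asymptotically regular, with the Hilbert space mean-square rate up to a small power of $n$, and that its anchored version with weights $1/(n+1)$ converges strongly. This gives a partial positive answer to a question of Kang, Kwun and Qin. The proof rests on a Hölder estimate in time for the iterates. The range $1<p\le 12/7$ is left open.

*Mathematics Subject Classification:* 47H06, 47H09, 47J25, 49J40.

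*Key words and phrases:* inverse-strongly accretive mapping, strict pseudo-contraction, sunny nonexpansive retraction, variational inequality.

## 1. Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. A mapping $A:C\to E$ is *$\alpha$-inverse-strongly accretive*, where $\alpha>0$, if

$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.\tag{1.1}$$

A mapping $T:C\to C$ is a *strict pseudo-contraction* with constant $k\in(0,1)$ if $I-T$ is $k$-inverse-strongly accretive. We write $F(T)$ for its fixed point set.

Aoyama et al. [1] introduced the problem of finding $x\in C$ such that

$$\langle Ax,J(y-x)\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$

When there is a sunny nonexpansive retraction $Q_C$ of $E$ onto $C$, its solutions are the fixed points of $Q_C(I-\lambda A)$. In 2010, Kang et al. [6] treated a system of two such inequalities and obtained the following result.

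**Theorem 1.1.** ([6, Theorem 3.1]) *Let $E$ be uniformly convex and 2-uniformly smooth with best smooth constant $K_0$, and suppose that $Q_C$ exists. Let $A,B:C\to E$ be inverse-strongly accretive with constants $\alpha,\beta$, and let $T$ be a strict pseudo-contraction with constant $k$. Put $S=(1-a)I+aT$ and $G=Q_C(I-\lambda A)Q_C(I-\mu B)$, where $0<a<\min\{1,k/K_0^2\}$, $0<\lambda\le\alpha/K_0^2$ and $0<\mu\le\beta/K_0^2$. Suppose that $F=F(T)\cap F(G)\neq\emptyset$. Let $x_1=u\in C$ and*

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n[\delta_nSx_n+(1-\delta_n)Gx_n],\tag{1.3}$$

*where the coefficients lie in $[0,1]$, $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\delta_n\to\delta\in(0,1)$. Then $x_n\to Q_Fu$.*

This covers $L^p$ for $p\ge2$, and [6, Remark 3.1] asks what happens for $1<p<2$. The same barrier appears for Mann's iteration of strict pseudo-contractions, which was extended from Hilbert spaces [8] to 2-uniformly smooth spaces [16]; see also [12]. In all these results, smoothness serves to make the forward step $I-\lambda A$ nonexpansive. In $L^p$ with $p<2$, no positive step size guarantees this (Example 3.3).

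Two ways around the difficulty are known. One lets the steps tend to zero, as in Reich [10]. The other replaces (1.1) by a stronger inequality of order $q<2$, which restores nonexpansiveness, as in López et al. [7]. For bounded linear $A$, Dungey [5] related the power boundedness of $I-\lambda A$ for small $\lambda$ to a $t^{-1/2}$ bound on $Ae^{-tA}$. We know of no convergence theorem in $L^p$, $p<2$, for a nonlinear mapping satisfying only (1.1) and a constant step.

In this paper, we prove such a theorem for $12/7<p<2$. We consider the inclusion $0\in Ax+Mx$ with $M$ $m$-accretive, and steps $\lambda\le c_0\alpha$, where $c_0$ depends only on the space. The anchored iteration with weights $1/(n+1)$ converges strongly (Theorem 3.1), and the plain iteration is asymptotically regular (Theorem 3.2). These results apply to (1.2). They also apply to (1.3) when $C=E$, $B=0$, the steps are small and the controls are suitably chosen. The restriction to one forward operator is necessary, since (1.3) can diverge in the plane when $B\ne0$.

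The method does not use nonexpansiveness of the iteration. An explicit step is an implicit step with the error $\lambda(Ax_n-Ax_{n-1})$. This error is harmless if $n\mapsto Ax_n$ is Hölder continuous in the mean-square sense. We prove that estimate by comparing the orbit with its own time shifts, through auxiliary trajectories on a sparse sequence of scales.

## 2. Preliminaries

An operator $M\subset E\times E$ is *accretive* if $\langle v-v',J(x-x')\rangle\ge0$ whenever $v\in Mx$ and $v'\in Mx'$. It is *$m$-accretive* if, in addition, $I+tM$ is onto for one, and hence every, $t>0$. Its resolvents $R_t=(I+tM)^{-1}$ are nonexpansive.

Let $M$ be $m$-accretive with domain in $C$, and let $A$ satisfy (1.1). Then $A$ is $1/\alpha$-Lipschitz. For $t<\alpha$ and $w\in E$, the map $x\mapsto R_t(w-tAx)$ is a contraction of $C$. Hence $A+M$ is $m$-accretive.

**Lemma 2.1.** (Reich [9], [11])

(a) *A retraction $Q$ of $E$ onto $C$ is sunny and nonexpansive if and only if $\langle x-Qx,J(y-Qx)\rangle\le0$ for all $x\in E$ and $y\in C$.*

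(b) *If $E$ is uniformly smooth, $\mathcal A$ is $m$-accretive and $F=\mathcal A^{-1}(0)\ne\emptyset$, then $(I+t\mathcal A)^{-1}u\to Q_Fu$ as $t\to\infty$, where $Q_F$ is the sunny nonexpansive retraction of $E$ onto $F$.*

Put $D(x,y)=\frac12\|y\|^2-\frac12\|x\|^2-\langle y-x,Jx\rangle$, so that

$$\langle x-y,Jx\rangle=\tfrac12\|x\|^2-\tfrac12\|y\|^2+D(x,y).\tag{2.1}$$

We say that $E$ has *property* (P) if there are $s\in(5/6,1]$, $K\ge1$ and a metric $\varrho$ on $E$ such that

$$\|x-y\|^2\le\varrho(x,y)^2\le KD(x,y),\qquad\|Jx-Jy\|\le K(\|x\|+\|y\|)^{1-s}\varrho(x,y)^s.\tag{2.2}$$

In that case

$$\langle x-y,Jx-Jy\rangle=D(x,y)+D(y,x)\ge K^{-1}\varrho(x,y)^2\ge K^{-1}\|x-y\|^2.\tag{2.3}$$

By (2.2) and (2.3), $J$ is uniformly continuous on bounded sets, so $E$ is uniformly smooth.

**Lemma 2.2.** *The following spaces have property* (P):

(a) *every 2-uniformly convex and $q$-uniformly smooth space with $11/6<q\le2$;*

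(b) *every closed subspace of $L^p$ with $12/7<p\le2$.*

*Proof.* Suppose that a positively homogeneous, norm-preserving map $\Psi$ is $s$-Hölder on the unit sphere. Then

$$\|\Psi x-\Psi y\|\le c(\|x\|+\|y\|)^{1-s}\|x-y\|^s.$$

To see this, assume $\|x\|=1\ge\|y\|>0$ and insert the point $y/\|y\|$, which lies within $\|x-y\|$ of $y$.

(a) 2-uniform convexity gives $D(x,y)\ge c\|x-y\|^2$, and $q$-uniform smoothness makes $J$ $(q-1)$-Hölder on the sphere; see [13], [14]. Take $\varrho(x,y)=\|x-y\|$ and $s=q-1$.

(b) Property (P) passes to closed subspaces, so let $E=L^p$. Put $s=2-2/p>5/6$, and consider the Mazur map

$$Vx=\|x\|^{1-p/2}|x|^{p/2}\operatorname{sgn}x\in L^2.$$

There is $c>0$ such that, for real $a,b$,

$$\tfrac1p|b|^p+\tfrac{p-1}p|a|^p-b|a|^{p-1}\operatorname{sgn}a\ge c\big(|a|^{p/2}\operatorname{sgn}a-|b|^{p/2}\operatorname{sgn}b\big)^2.$$

Indeed, by homogeneity we may take $a=1$. Both sides then vanish only at $b=1$, exactly to second order, and both grow like $|b|^p$. Integration gives $1-\langle y,Jx\rangle\ge c\|Vx-Vy\|^2$ for unit vectors $x,y$. For such vectors and $t,t'\ge0$,

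$$D(tx,t'y)=\tfrac12(t-t')^2+tt'(1-\langle y,Jx\rangle),$$
$$\|V(tx)-V(t'y)\|^2=(t-t')^2+tt'\|Vx-Vy\|^2.$$

As $L^p$ is 2-uniformly convex, a multiple of $D$ therefore dominates the square of the metric $\varrho(x,y)=\|x-y\|+\|Vx-Vy\|$.

Finally, $J=\Psi\circ V$, where $\Psi f=\|f\|^{1-s}|f|^s\operatorname{sgn}f$ maps $L^2$ to $L^{p/(p-1)}$. The function $|t|^s\operatorname{sgn}t$ is $s$-Hölder, so $\Psi$ is $s$-Hölder on the sphere. This gives the second part of (2.2). $\square$

From now on $E$ has property (P). The symbol $\lesssim$ and the constants $c,c_0,c_1,\dots$ depend only on $s$ and $K$.

Fix integers $n_0<N$. In the next three lemmas, a *sequence* is a family $(v_n)_{n\le N}$ in $E$ with $v_n=0$ for $n\le n_0$. We write

$$\|v\|_2^2=\sum_{n\le N}\|v_n\|^2,\qquad(f,Jv)=\sum_{n\le N}\langle f_n,Jv_n\rangle,\qquad(Lv)_n=v_{n-1},\qquad\nabla=I-L,$$

$$[v]=\sup_{h\ge1}h^{-1/6}\|v-L^hv\|_2,\qquad\mathcal N(v)=(\nabla v,Jv).$$

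Note that $[v]<\infty$ and $[Lv]\le[v]$. By (2.1) and (2.2),

$$\mathcal N(v)=\tfrac12\|v_N\|^2+\sum_{n\le N}D(v_n,v_{n-1})\gtrsim\|v_N\|^2+\|\nabla v\|_2^2.\tag{2.4}$$

The next estimate is a discrete version of Young's argument [15].

**Lemma 2.3.** *For all sequences $\eta$ and $v$,*

$$|(\nabla\eta,Jv)|\lesssim[\eta]\,\|v\|_2^{1/6}\,\mathcal N(v)^{5/12}.$$

*Proof.* Assume $v\ne0$, set $v_n=0$ for $n>N$, and put $\tau_*=\|v\|_2/\mathcal N(v)^{1/2}$. By (2.2) and (2.4), $\sum_{n\in\mathbb Z}\varrho(v_n,v_{n-1})^2\le K\mathcal N(v)$. The triangle inequality for $\varrho$ gives

$$\sum_n\varrho(v_n,v_{n+\tau})^2\le K\tau^2\mathcal N(v).$$

By (2.2) and Hölder's inequality,

$$\Big(\sum_n\|Jv_n-Jv_{n+\tau}\|^2\Big)^{1/2}\lesssim\|v\|_2\min\{1,(\tau/\tau_*)^s\}.$$

Let $\Delta_\tau=I-L^\tau$. Since $\Delta_\tau/\tau-\Delta_{2\tau}/(2\tau)=\Delta_\tau^2/(2\tau)$, we have $\nabla\eta=\sum_\tau\Delta_\tau^2\eta/(2\tau)$, where $\tau$ runs through $1,2,4,\dots$. Summation by parts yields

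$$|(\nabla\eta,Jv)|\le\sum_\tau\frac1{2\tau}\sum_{n\le N}|\langle(\Delta_\tau\eta)_n,Jv_n-Jv_{n+\tau}\rangle|\lesssim[\eta]\|v\|_2\sum_\tau\tau^{-5/6}\min\{1,(\tau/\tau_*)^s\}.$$

Because $s>5/6$, the last sum is $\lesssim\tau_*^{-5/6}$. $\square$

Let $\lambda>0$. For $n_0<n\le N$, let $\Gamma_n\subset E^3$ be sets with the following properties.

(G1) $\langle g-g',J(\xi-\xi')\rangle\ge\lambda^{-1}\|y-y'\|^2$ for all $(\xi,g,y),(\xi',g',y')\in\Gamma_n$.

(G2) For every $t\ge1$ and $w\in E$, some $(\xi,g,y)\in\Gamma_n$ satisfies $t\xi+g=w$.

A *track* is a triple of sequences $Y=(\xi,g,y)$ with $(\xi_n,g_n,y_n)\in\Gamma_n$ for $n_0<n\le N$. Its *defect* is $\Lambda Y=\nabla\xi+g$. The track is *of type* $(\varepsilon,\Phi)$ if $\Lambda Y=\nabla\eta+f$ for some sequences with $[\eta]\le\varepsilon$ and $\|f\|_2\le\Phi$. On tracks we use the pseudometric

$$d(Y,Y')=\|\xi_N-\xi'_N\|+\|\nabla(\xi-\xi')\|_2+\lambda^{-1/2}\|y-y'\|_2.$$

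By (2.4) and (G1),

$$d(Y,Y')^2\lesssim\mathcal N(\xi-\xi')+\lambda^{-1}\|y-y'\|_2^2\le(\Lambda Y-\Lambda Y',J(\xi-\xi')).\tag{2.5}$$

Let $Y',Y''$ be of type $(\varepsilon,\Phi)$ with $0<\varepsilon\le1$, and put $\omega(t)=\varepsilon t^{2/7}+\Phi t$. Lemma 2.3 and Young's inequality show that every sequence $v$ satisfies

$$(\Lambda Y''-\Lambda Y',Jv)\le\tfrac12\mathcal N(v)+c\,\omega(\|v\|_2).\tag{2.6}$$

Together with (2.5), this gives

$$d(Y',Y'')^2\lesssim\omega(\|\xi''-\xi'\|_2).\tag{2.7}$$

Bruck [4] showed that, in a uniformly convex space, a nonexpansive mapping is almost affine on a segment whose length it almost preserves. We need a form of this idea for trajectories.

**Lemma 2.4.** *There is $c_1$ with the following property. Let $Y',Y''$ be of type $(\varepsilon,\Phi)$, where $0<\varepsilon\le1$. Suppose that $\|\xi''-\xi'\|_2\le U$, $0<\rho\le U$ and $0\le\theta\le1/2$. Put $W=c_1\theta\omega(U)$. Then there is a track $Y$ of type $(\varepsilon,\Phi+W/\rho)$ such that*

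$$\|\xi-(1-\theta)\xi'-\theta\xi''\|_2\le\rho,\qquad d(Y,Y')^2\le W.$$

*Proof.* If $\theta=0$, take $Y=Y'$. Otherwise let $\mu>0$. Using (G2) successively in $n$, we find a track $Y$ with

$$\Lambda Y=(1-\theta)\Lambda Y'+\theta\Lambda Y''-\mu r,\qquad r=\xi-(1-\theta)\xi'-\theta\xi''.$$

Put $v=\xi-\xi'$, $w=\xi''-\xi$ and $P=\Lambda Y''-\Lambda Y'$. Then

$$\Lambda Y-\Lambda Y'=\theta P-\mu r,\qquad\Lambda Y''-\Lambda Y=(1-\theta)P+\mu r.$$

Apply (2.5) to these two pairs, divide by $\theta$ and $1-\theta$ respectively, and add. We obtain

$$\frac{\mathcal N(v)+\lambda^{-1}\|y-y'\|_2^2}{\theta}+\mathcal N(w)+\mu\Big(r,J\frac v\theta-J\frac w{1-\theta}\Big)\le(P,Jv)+(P,Jw).$$

Since $v/\theta-w/(1-\theta)=r/(\theta(1-\theta))$, (2.3) bounds the third term from below by $\mu\|r\|_2^2/(K\theta)$. Also $\|v\|_2,\|w\|_2\le U+\|r\|_2$. Hence (2.6) gives a constant $c_1$, independent of $\mu$, such that

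$$d(Y,Y')^2+\mu\|r\|_2^2\le\tfrac12c_1\theta\,\omega(U+\|r\|_2).$$

Choose $\mu=W/\rho^2$ and put $t=\max\{1,\|r\|_2/\rho\}$. Then $U+\|r\|_2\le2tU$, and $\omega(2tU)\le2t\omega(U)$. Thus

$$d(Y,Y')^2+W(\|r\|_2/\rho)^2\le tW.$$

This forces $t=1$. The conclusions follow, since $\|\mu r\|_2\le W/\rho$. $\square$

The following lemma is the heart of the paper.

**Lemma 2.5.** *Let $H\ge2$, $b>0$ and $0<\varepsilon\le1$. For integers $0\le\sigma\le2H$, let $Y(\sigma)$ be tracks of type $(\varepsilon b,\varepsilon bH^{-5/6})$. Suppose that the differences $Z(\sigma)=\xi(\sigma+1)-\xi(\sigma)$ satisfy, wherever they are defined,*

$$\|Z(\sigma)\|_2\le bH^{1/6},\qquad\|Z(\sigma)-Z(\sigma')\|_2\le b|\sigma-\sigma'|^{1/6}.$$

*Then $d(Y(h),Y(0))\lesssim\sqrt\varepsilon\,b\,h^{1/6}$ for all integers $1\le h\le H/2$.*

*Proof.* Dividing all triples by $b$ preserves (G1) and (G2), so we may assume $b=1$. We shall move $Y(0)$ and $Y(h)$ by a small amount in $d$ until their first components are within $O(h^{7/6})$ of each other, and then use (2.7).

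Put

$$m_k=2^{6^k},\qquad H_k=hm_k,\qquad\rho=h^{7/6}.$$

Let $j\ge0$ be the largest index with $H_j\le H$. For $1\le k\le j$ and $0\le\sigma\le2H_{k-1}$, put

$$\theta_k(\sigma)=\frac{2H_{k-1}-\sigma}{H_k}\le\bar\theta_k:=2m_k^{-5/6}\le\frac1{16}.$$

*Step 1: target positions.* Let $\Xi^{j+1}(\sigma)=\xi(\sigma)$ for $0\le\sigma\le2H_j$. For $k=j,\dots,1$ and $0\le\sigma\le2H_{k-1}$, define

$$\Xi^k(\sigma)=(1-\theta_k(\sigma))\,\Xi^{k+1}(\sigma)+\theta_k(\sigma)\,\Xi^{k+1}(\sigma+H_k).$$

This makes sense because $\sigma+H_k\le2H_k$. The differences $Z^k(\sigma)=\Xi^k(\sigma+1)-\Xi^k(\sigma)$ satisfy

$$Z^k(\sigma)=Z^{k+1}(\sigma)-\frac1{H_k}\sum_{i=0}^{H_k-1}Z^{k+1}(\sigma+i)+\theta_k(\sigma+1)\big(Z^{k+1}(\sigma+H_k)-Z^{k+1}(\sigma)\big).\tag{2.8}$$

Let $\ell_k$ be the $1/6$-Hölder constant of $\sigma\mapsto Z^k(\sigma)$ for the norm $\|\cdot\|_2$. Thus $\ell_{j+1}\le1$, and (2.8) gives $\|Z^k(\sigma)\|_2\le2\ell_{k+1}H_k^{1/6}$.

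If $\sigma$ changes by $t\le2H_{k-1}$, the three terms of (2.8) change by at most $\ell_{k+1}$ times

$$t^{1/6},\qquad tH_k^{-5/6},\qquad2\bar\theta_kt^{1/6}+tH_k^{-5/6},$$

respectively. Hence $\ell_k\le(1+4\bar\theta_k^{5/6})\ell_{k+1}$. The product of these factors over all $k\ge1$ converges. Since also $H<H_{j+1}$, we conclude that

$$\|Z^k(\sigma)\|_2\lesssim H_k^{1/6},\qquad1\le k\le j+1.\tag{2.9}$$

*Step 2: tracks near the targets.* Let $Y^{j+1}(\sigma)=Y(\sigma)$ and $\Phi_{j+1}=\varepsilon H^{-5/6}$. For $k=j,\dots,1$, obtain $Y^k(\sigma)$ from Lemma 2.4, applied to $Y^{k+1}(\sigma)$ and $Y^{k+1}(\sigma+H_k)$ with $\theta=\theta_k(\sigma)$ and tolerance $2^{-k}\rho$. The tolerances add up to at most $\rho$, so by induction

$$\|\xi^k(\sigma)-\Xi^k(\sigma)\|_2\le\rho.\tag{2.10}$$

By (2.9), (2.10) and $m_{k+1}^{1/6}=m_k$, we may use the distance bounds

$$U_k=c\rho m_k^2\quad(k<j),\qquad U_j=\rho m_j(H/h)^{1/6}\le\rho m_j^2.$$

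Put

$$W_k=c_1\bar\theta_k\big(\varepsilon U_k^{2/7}+\Phi_{k+1}U_k\big),\qquad\Phi_k=\Phi_{k+1}+2^kW_k/\rho.$$

Then every $Y^k(\sigma)$ is of type $(\varepsilon,\Phi_k)$, and

$$d(Y^k(\sigma),Y^{k+1}(\sigma))^2\le W_k.\tag{2.11}$$

*Step 3: the accumulated errors.* Note that $\rho^{2/7}=h^{1/3}$. Normalize by

$$w_k=\frac{W_k}{\varepsilon h^{1/3}},\qquad\varphi_k=\frac{\Phi_k\rho}{\varepsilon h^{1/3}}.$$

As $4/7-5/6=-11/42$, we have

$$\varphi_k=\varphi_{k+1}+2^kw_k,\qquad w_k\lesssim m_k^{-11/42}+\varphi_{k+1}m_k^{7/6}.\tag{2.12}$$

At the top level, $\varphi_{j+1}=(h/H)^{5/6}\le m_j^{-5/6}$. If $j\ge1$, the exact value of $U_j$ gives

$$w_j\lesssim m_j^{-11/42}+m_j^{1/6}(h/H)^{2/3}\lesssim m_j^{-11/42}.$$

If $k<j$ and $\varphi_{k+1}\le m_{k+1}^{-1/4}=m_k^{-3/2}$, then (2.12) likewise gives $w_k\lesssim m_k^{-11/42}$. In both cases

$$\varphi_k\le m_k^{-5/6}+c\,2^km_k^{-11/42}.$$

Since $11/42>1/4$, the right side is at most $m_k^{-1/4}$ for $k\ge k_0$, where $k_0\ge1$ depends only on $s$ and $K$. Downward induction proves

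$$\varphi_k\le m_k^{-1/4},\qquad w_k\lesssim m_k^{-11/42}\qquad(k_0\le k\le j).$$

Fewer than $k_0$ steps remain, and their coefficients in (2.12) are bounded. Therefore, whatever the value of $j$,

$$\varphi_1\lesssim1,\qquad\sum_{k=1}^j\sqrt{w_k}\lesssim1.\tag{2.13}$$

*Step 4: conclusion.* By (2.9) and (2.10),

$$\|\xi^1(h)-\xi^1(0)\|_2\lesssim hH_1^{1/6}+\rho\lesssim\rho.$$

Thus (2.7) and (2.13) give $d(Y^1(h),Y^1(0))^2\lesssim\varepsilon h^{1/3}$. By (2.11) and (2.13), $d(Y(\sigma),Y^1(\sigma))\lesssim\sqrt\varepsilon\,h^{1/6}$ for $\sigma=0,h$. The triangle inequality finishes the proof. $\square$

We now turn to the iterates. Let $A:C\to E$ be 1-inverse-strongly accretive, let $M$ be $m$-accretive with domain in $C$, and let $0\in Az+Mz$. For $u\in E$, $x_0\in C$ and $\vartheta\in\{0,1\}$, consider

$$x_n=R_\lambda\big(x_{n-1}-\lambda Ax_{n-1}+\alpha_n(u-x_{n-1})\big),\qquad\alpha_n=\frac{\vartheta}{n+1}.$$

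Put $e_n=x_n-z$ and $y_n=\lambda(Ax_n-Az)$. For $n\ge1$ there are $g_n\in\lambda(A+M)x_n$ such that

$$(\nabla e)_n+g_n=(\nabla y)_n+\alpha_n(u-z-e_{n-1}).\tag{2.14}$$

Define

$$\mathcal D_n=D(e_n,e_{n-1})+\lambda^{-1}\|y_n\|^2,$$
$$\mathcal R_N^2=\max_{N/8<n\le N}\|e_n\|^2+\sum_{N/8<n\le N}\mathcal D_n+\frac{\vartheta}{N}\|u-z\|^2.$$

**Lemma 2.6.** *There is $\lambda_0\in(0,1]$, depending only on $s$ and $K$, such that the following hold for $0<\lambda\le\lambda_0$ and $N\ge512$.*

(a) $\|x_N-x_{N-1}\|\lesssim N^{-1/12}\mathcal R_N$.

(b) *If $\zeta_n\in[0,1]$ is nondecreasing for $n\le N$ and vanishes for $n\le\lceil N/2\rceil$, then*

$$\Big|\sum_{n\le N}\zeta_n\langle y_n-y_{n-1},Je_n\rangle\Big|\lesssim\sqrt\lambda\,\mathcal R_N^2.$$

*Proof.* Write $\mathcal R=\mathcal R_N$, which we may assume positive. Put $H=\sqrt N$, $n_0=\lfloor N/4\rfloor$ and

$$\psi_n=\min\{1,\max\{0,4(n-n_0)/N\}\},\qquad\eta=\psi y,\qquad v=\psi\nabla e.$$

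For $n_0<n\le N$, let $\Gamma_n$ consist of the triples

$$\psi_n\big(x-z,\ g-\alpha_n(u-z),\ \lambda(Ax-Az)\big),\qquad g\in\lambda(A+M)x.$$

Condition (G1) follows from (1.1) and the accretivity of $M$. Condition (G2) holds because $A+M$ is $m$-accretive.

For $0\le\sigma\le2H$, the choice $x=x_{n-\sigma}$, $g=g_{n-\sigma}$ defines a track $Y(\sigma)$. Here we use that the operators and the step do not depend on $n$. Note that $n-\sigma-1>N/8$ for $n>n_0$. By (2.14), $\Lambda Y(\sigma)=\nabla L^\sigma\eta+f(\sigma)$, where

$$\begin{aligned}f(\sigma)_n={}&(\psi_n-\psi_{n-\sigma})(\nabla y)_{n-\sigma}-(\nabla\psi)_{n-\sigma}\,y_{n-\sigma-1}\\&+\big((\nabla\psi)_n-\psi_n\alpha_{n-\sigma}\big)e_{n-\sigma-1}+\psi_n(\alpha_{n-\sigma}-\alpha_n)(u-z).\end{aligned}$$

We have $|\nabla\psi|\le4/N$, $|\psi_n-\psi_{n-\sigma}|\le8/H$, $\alpha_{n-\sigma}\le8/N$ and $|\alpha_{n-\sigma}-\alpha_n|\lesssim\vartheta H/N^2$. On $(N/8,N]$, the $\ell^2$ norms of $e$, $\nabla e$ and $y$ are at most $H\mathcal R$, $\sqrt K\mathcal R$ and $\sqrt\lambda\mathcal R$, respectively.

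Let $Z(\sigma)=\xi(\sigma+1)-\xi(\sigma)$, so that $Z(\sigma)_n=-\psi_n(\nabla e)_{n-\sigma}$. The preceding bounds give

$$\|f(\sigma)\|_2+\|Z(\sigma)+L^\sigma v\|_2+\|\nabla\xi(\sigma)-L^\sigma v\|_2+\lambda^{-1/2}\|y(\sigma)-L^\sigma\eta\|_2\lesssim\frac{\mathcal R}H.\tag{2.15}$$

In particular, for some $c_2$,

$$\|f(\sigma)\|_2\le\frac{c_2\mathcal R}H,\qquad\|Z(\sigma)\|_2\le c_2\mathcal R,\qquad\|Z(\sigma)-Z(\sigma')\|_2\le[v]\,|\sigma-\sigma'|^{1/6}+\frac{c_2\mathcal R}H.$$

For any $\varepsilon\in(0,1]$, the hypotheses of Lemma 2.5 therefore hold with the finite number

$$b=[v]+\varepsilon^{-1}\big([\eta]+c_2\mathcal RH^{-1/6}\big).$$

That lemma and (2.15) imply, for $1\le h\le H/2$,

$$\|v-L^hv\|_2+\lambda^{-1/2}\|\eta-L^h\eta\|_2\lesssim\sqrt\varepsilon\,b\,h^{1/6}+\mathcal R/H.$$

For $h>H/2$, the left side is $\lesssim\mathcal R$. Hence

$$[v]+\lambda^{-1/2}[\eta]\le c_3\big(\sqrt\varepsilon\,b+\mathcal RH^{-1/6}\big),\tag{2.16}$$

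with $c_3$ independent of $\varepsilon$.

Fix $\varepsilon$ so that $c_3\sqrt\varepsilon\le1/2$, and put $\lambda_0=\varepsilon^2$. Then $\varepsilon^{-1}\le\lambda^{-1/2}$, so (2.16) gives $b\le b/2+c\mathcal RH^{-1/6}$. Using (2.16) once more, we arrive at

$$b\lesssim\mathcal RH^{-1/6},\qquad[\eta]\lesssim\sqrt\lambda\,\mathcal RH^{-1/6}.\tag{2.17}$$

Part (a) follows from $\|x_N-x_{N-1}\|\le d(Y(1),Y(0))\lesssim b$.

For (b), observe that $\|\zeta e\|_2\le H\mathcal R$. By (2.1),

$$\mathcal N(\zeta e)=\sum_{n\le N}\zeta_n\zeta_{n-1}\Big(D(e_n,e_{n-1})+\frac{\|e_n\|^2-\|e_{n-1}\|^2}2\Big)+\sum_{n\le N}\zeta_n(\nabla\zeta)_n\|e_n\|^2.$$

Summation by parts and the monotonicity of $\zeta$ show that $\mathcal N(\zeta e)\le3\mathcal R^2$. On the support of $\zeta$ we have $\nabla y=\nabla\eta$, so the sum in (b) equals $(\nabla\eta,J(\zeta e))$. By Lemma 2.3 and (2.17), its absolute value is

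$$\lesssim\sqrt\lambda\,\mathcal RH^{-1/6}(H\mathcal R)^{1/6}\mathcal R^{5/6}=\sqrt\lambda\,\mathcal R^2.\qquad\square$$

## 3. Main results

The anchored scheme below has the form of Bruck's regularized iteration [3], but its step does not tend to zero.

**Theorem 3.1.** *Let $E$ have property* (P)*; for instance, let $E=L^p$ with $12/7<p\le2$. There is $c_0\in(0,1]$, depending only on $s$ and $K$, such that the following holds. Let $C\subset E$ be nonempty, closed and convex, let $A:C\to E$ be $\alpha$-inverse-strongly accretive, and let $M$ be $m$-accretive with domain in $C$. Assume that*

(C1) $F:=(A+M)^{-1}(0)\ne\emptyset$;

(C2) $0<\lambda\le c_0\alpha$.

*Then, for all $u\in E$ and $x_0\in C$, the sequence*

$$x_n=(I+\lambda M)^{-1}\Big(\frac{u+nx_{n-1}}{n+1}-\lambda Ax_{n-1}\Big),\quad\forall n\ge1,\tag{3.1}$$

*converges strongly to $Q_Fu$.*

*Proof.* Replacing $A,M,\lambda$ by $\alpha A,\alpha M,\lambda/\alpha$, we may assume $\alpha=1$. Take $c_0\le\lambda_0$, and use the notation of Lemma 2.6 with $\vartheta=1$ and $z=Q_Fu$.

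Since $0\in Az+Mz$, we have $\langle g_n,Je_n\rangle\ge\lambda^{-1}\|y_n\|^2$. Pairing (2.14) with $Je_n$ gives

$$(1-\alpha_n)\langle(\nabla e)_n,Je_n\rangle+\alpha_n\|e_n\|^2+\lambda^{-1}\|y_n\|^2\le\langle(\nabla y)_n,Je_n\rangle+\alpha_n\langle u-z,Je_n\rangle.\tag{3.2}$$

Put

$$\mathcal E_n=\frac{n+1}2\|e_n\|^2+\sum_{i=1}^ni\,\mathcal D_i,\qquad\bar{\mathcal E}_n=\max_{0\le i\le n}\mathcal E_i,$$
$$\tau_n=\max\big\{0,\langle u-z,Je_n\rangle-\tfrac12\|e_n\|^2\big\}\le\tfrac12\|u-z\|^2.$$

Multiplying (3.2) by $n+1$ and using (2.1), we obtain

$$\mathcal E_n-\mathcal E_{n-1}\le(n+1)\langle(\nabla y)_n,Je_n\rangle+\tau_n.$$

Let $N\ge512$, and sum over $\lceil N/2\rceil<n\le N$. Apply Lemma 2.6(b) with $\zeta_n=(n+1)/(N+1)$ on this interval, noting that $(N+1)\mathcal R_N^2\lesssim\bar{\mathcal E}_N+\|u-z\|^2$. If $c_0$ is small enough, this yields

$$\mathcal E_N\le\mathcal E_{\lceil N/2\rceil}+\tfrac14\big(\bar{\mathcal E}_N+\|u-z\|^2\big)+\sum_{n=1}^N\tau_n.$$

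Take the maximum over $2^{k-1}<N\le2^k$, where $k\ge10$. For $a_k=2^{-k}\bar{\mathcal E}_{2^k}$ we find

$$a_k\le\frac23a_{k-1}+\frac43\,2^{-k}\Big(\|u-z\|^2+\sum_{n=1}^{2^k}\tau_n\Big).\tag{3.3}$$

Thus $\{a_k\}$ is bounded, and so are $\{x_n\}$ and $\{\mathcal R_N\}$. Lemma 2.6(a) now gives $x_n-x_{n-1}\to0$. As $A$ is Lipschitz, (2.14) shows that $g_n\to0$.

Next, we prove that $\tau_n\to0$. For $t>0$, let $z_t=(I+t(A+M))^{-1}u$. Accretivity gives

$$\big\langle t^{-1}(u-z_t)-\lambda^{-1}g_n,\ J(z_t-x_n)\big\rangle\ge0,$$

so $\limsup_n\langle u-z_t,J(x_n-z_t)\rangle\le0$. By Lemma 2.1(b), $z_t\to z$ as $t\to\infty$. Since $J$ is uniformly continuous on bounded sets, $\limsup_n\langle u-z,Je_n\rangle\le0$. Hence $\tau_n\to0$.

Finally, (3.3) gives $a_k\to0$. Therefore $\|x_n-z\|^2\le2\mathcal E_n/(n+1)\to0$. $\square$

**Theorem 3.2.** *Let $E,C,A,M$ be as in Theorem 3.1. There is $c_4$, depending only on $s$ and $K$, such that the following holds after decreasing $c_0$ if necessary. Assume* (C1) *and* (C2)*, let $x_0\in C$, and put*

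$$x_n=(I+\lambda M)^{-1}(x_{n-1}-\lambda Ax_{n-1}),\quad\forall n\ge1.$$

*Then $\nu:=c_4\sqrt{\lambda/\alpha}\le1/24$, and for all $z\in F$ and $n\ge1$,*

$$\|x_n-z\|^2+\sum_{i=1}^n\|x_i-x_{i-1}\|^2\lesssim n^{2\nu}\|x_0-z\|^2,\tag{3.4}$$

$$\lambda\operatorname{dist}(0,Ax_n+Mx_n)\le2\|x_n-x_{n-1}\|\lesssim n^{-1/12+\nu}\|x_0-z\|.\tag{3.5}$$

*Proof.* Assume again that $\alpha=1$, and take $\vartheta=0$. Put $\mathcal E_n=\frac12\|e_n\|^2+\sum_{i=1}^n\mathcal D_i$, with running maximum $\bar{\mathcal E}_n$. Inequality (3.2) with $\alpha_n=0$ reads

$$\mathcal E_n-\mathcal E_{n-1}\le\langle(\nabla y)_n,Je_n\rangle.$$

Moreover, $\mathcal R_N^2\le3\bar{\mathcal E}_N$. Lemma 2.6(b), with $\zeta_n=1$ for $n>\lceil N/2\rceil$, gives as before

$$\bar{\mathcal E}_{2^k}\le\bar{\mathcal E}_{2^{k-1}}+c\sqrt\lambda\,\bar{\mathcal E}_{2^k},\qquad k\ge10.$$

Since $\|e_n\|\le(1+\lambda)\|e_{n-1}\|$ and $\|y_n\|\le\lambda\|e_n\|$, we have $\bar{\mathcal E}_{512}\lesssim\|e_0\|^2$. For $c\sqrt\lambda\le1/2$, iteration yields $\bar{\mathcal E}_n\lesssim n^{2c_4\sqrt\lambda}\|e_0\|^2$ with a suitable $c_4$. We decrease $c_0$ so that also $c_4\sqrt{c_0}\le1/24$.

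Now (3.4) follows from (2.2). The two inequalities in (3.5) follow from (2.14) and Lemma 2.6(a). $\square$

**Remark 3.1.** By (3.4), the root mean square of the first $n$ displacements is $O(n^{-1/2+\nu})$. This is the usual Hilbert space rate up to the factor $n^\nu$, and $\nu\to0$ with the step size. Theorem 3.2 does not assert that the unanchored iterates converge or are bounded.

The following elementary example shows that these theorems cannot be deduced from nonexpansiveness of the forward step, and that two alternating operators behave differently.

**Example 3.3.** *For $1<p<2$ there is $\alpha>0$ with the following property. For every $\lambda\in(0,1)$, there are linear $\alpha$-inverse-strongly accretive mappings $A_1,A_2$ on $\ell_p^2$ such that $(I-\lambda A_2)(I-\lambda A_1)$ has an eigenvalue greater than $1$.*

Let $\phi(w)=|w|^{p-1}\operatorname{sgn}w$. For small $h>0$, put

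$$w_1=1,\qquad w_2=1+h,\qquad t_1=w_1+h/\lambda,\qquad t_2=w_2-h/\lambda.$$

Choose $a_i,b_i$ so that $f_i(w)=a_i-b_iw+(w-t_i)\phi(w)$ has a double zero at $w_i$. For $h=0$, this function is $(w-1)(\phi(w)-1)$, which is positive away from its nondegenerate minimum at $1$. Hence, for small $h$, we have $f_i\ge0$ and $0<a_i,b_i,t_i<2$. Also $f_i(w)\ge|w|^p/2$ outside an interval depending only on $p$.

For $0<\kappa<1$, let

$$A_i=\begin{pmatrix}a_i\kappa^p+\kappa^2&-b_i\kappa^{p-1}\\-t_i\kappa&1\end{pmatrix}.$$

For a unit vector $x=(x_1,x_2)$ with $x_2=\kappa wx_1$,

$$\langle A_ix,Jx\rangle=(\kappa^2+\kappa^pf_i(w))|x_1|^p\ge\alpha'(\kappa^2x_1^2+x_2^2)\ge\alpha\|A_ix\|^2,$$

where $\alpha',\alpha>0$ depend only on $p$. The case $x_1=0$ follows by continuity.

In the coordinates $(x_1,x_2/\kappa)$,

$$I-\lambda A_i=\begin{pmatrix}1&0\\\lambda t_i&1-\lambda\end{pmatrix}-\lambda\kappa^p\begin{pmatrix}a_i&-b_i\\0&0\end{pmatrix}+O(\kappa^2).$$

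The two leading matrices send $(1,w_1)$ to $(1,w_2)$ and back. Their product has the simple eigenvalue $1$, with left eigenvector $(1,0)$. The perturbed eigenvalue is therefore

$$1-\lambda\kappa^p\sum_{i=1}^2(a_i-b_iw_i)+o(\kappa^p)=1+h\big(\phi(w_2)-\phi(w_1)\big)\kappa^p+o(\kappa^p),$$

which exceeds $1$ for small $\kappa$.

Take $C=E$, $T=I$, $A=A_2$, $B=A_1$, $\mu=\lambda$, and let $u$ be a corresponding eigenvector. Then (1.3) diverges exponentially for all controls allowed in Theorem 1.1.

**Remark 3.2.** We have not settled the case of one operator for $1<p\le12/7$. Lemma 2.3 needs a Hölder exponent greater than $2/p-1$, while Lemma 2.5 supplies the exponent $1/6$. We do not claim that $12/7$ is optimal, and we have not computed $c_0$.

## 4. Applications

In this section $E$ has property (P), and $c_0$ and $\nu$ are as in Section 3. By Lemma 2.2, the results apply to $L^p$, $\ell^p$ and the Sobolev spaces $W^{m,p}$, normed by $(\sum_{|\iota|\le m}\|\partial^\iota f\|_p^p)^{1/p}$, for $12/7<p\le2$. They also apply to the Schatten classes $S_p$ for $11/6<p\le2$, which are 2-uniformly convex and $p$-uniformly smooth [2].

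We begin with the variational inequality.

**Theorem 4.1.** *Let $Q_C$ be a sunny nonexpansive retraction of $E$ onto $C$, and let $A:C\to E$ be $\alpha$-inverse-strongly accretive. Suppose that the solution set $F$ of* (1.2) *is nonempty and that $0<\lambda\le c_0\alpha$. Then, for $u\in E$ and $x_0\in C$, the sequence*

$$x_n=Q_C\Big(\frac{u+nx_{n-1}}{n+1}-\lambda Ax_{n-1}\Big)$$

*converges strongly to $Q_Fu$. The iterates of $Q_C(I-\lambda A)$ satisfy* (3.4) *and $x_n-x_{n-1}\to0$.*

*Proof.* For $x\in C$, put

$$Mx=\{v\in E:\langle v,J(y-x)\rangle\le0\ \text{for all }y\in C\}.$$

This operator is accretive, and its values are cones. By Lemma 2.1(a), it is $m$-accretive and all its resolvents equal $Q_C$. Moreover, $(A+M)^{-1}(0)=F$. Apply Theorems 3.1 and 3.2. $\square$

The next theorem concerns algorithm (1.3) itself, with $C=E$ and $B=0$.

**Theorem 4.2.** *Let $A:E\to E$ be $\alpha$-inverse-strongly accretive, and let $T:E\to E$ be a strict pseudo-contraction with constant $k$. Suppose that $F=F(T)\cap A^{-1}(0)\ne\emptyset$. Put $S=(1-a)I+aT$, and assume that*

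(C1) $0<a\le c_0k$ *and* $0<\lambda\le c_0\alpha$;

(C2) $0<\gamma\le1/2$ *and* $0<\delta<1$;

(C3) $\alpha_n=1/(n+1)$ *and* $\beta_n=1-\gamma-\alpha_n$.

*Then the sequence given by $x_1=u\in E$ and*

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma[\delta Sx_n+(1-\delta)(x_n-\lambda Ax_n)],\quad\forall n\ge1,$$

*converges strongly to $Q_Fu$.*

*Proof.* Put $A_1=a(I-T)$, $A_2=\lambda A$ and $\tilde A=\delta A_1+(1-\delta)A_2$. By (C1) and convexity,

$$c_0\langle\tilde Ax-\tilde Ay,J(x-y)\rangle\ge\delta\|A_1x-A_1y\|^2+(1-\delta)\|A_2x-A_2y\|^2\ge\|\tilde Ax-\tilde Ay\|^2.$$

Thus $\tilde A$ is $c_0^{-1}$-inverse-strongly accretive. Taking $y\in F$ in the first inequality shows that $\tilde A^{-1}(0)=F$. After a shift of the index, the recursion is (3.1) for $\tilde A$, with $M=0$ and step $\gamma\le1$. Theorem 3.1 applies. $\square$

Finally, we consider Mann's iteration with a constant parameter.

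**Theorem 4.3.** *Let $C$ be a closed convex sunny nonexpansive retract of $E$, and let $T:C\to C$ be a strict pseudo-contraction with constant $k$ and $F(T)\ne\emptyset$. Let $0<\lambda\le c_0k$, $x_0\in C$ and $x_n=(1-\lambda)x_{n-1}+\lambda Tx_{n-1}$. Then, with $\nu=c_4\sqrt{\lambda/k}$,*

$$\|x_n-Tx_n\|\to0,\qquad\frac1n\sum_{i=0}^{n-1}\|x_i-Tx_i\|^2=O(n^{-1+2\nu}).$$

*Proof.* Put $A=I-T$. Every fixed point of $T$ solves (1.2). Since $\lambda<1$, the sequence stays in $C$ and consists of the iterates of $Q_C(I-\lambda A)$. As $x_{i+1}-x_i=-\lambda(x_i-Tx_i)$, the result follows from Theorem 4.1. $\square$
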